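# A Note on Dominating Least Squares in Misspecified Regression with Known Error Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a line is fitted to a nonlinear function, weighting by known error variances can do harm. Long (2017) found adaptive weights that improve on ordinary least squares (OLS) asymptotically. We ask whether the variances can be used in a way that never does harm, whatever the function and the sample size. The answer depends on what is known about the shape of the error distribution. If nothing is known, OLS is admissible in every dimension. If a bound on the third absolute moment is known, an explicit estimator dominates OLS from six observations on, even for a single slope. If the errors are normal, one estimator is never worse than OLS and has smaller asymptotic variance than every weighting. For a mean, any dominating estimator must be exactly unbiased, which rules out the adaptive weights, and with normal errors domination is possible exactly when $n\ge3$.

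## 1 Introduction

Measurements in astronomy usually come with error bars, and the models fitted to them are usually approximations. The analyst must decide whether to use the error bars in the fit. Ignoring them wastes information. Using them can give too much influence to a precise observation at a point where the approximation is poor. The decision would be easy if some way of using them were guaranteed to be no worse than ignoring them. We study when such a guarantee is available.

We observe $(x_i,y_i,\sigma_i)$ for $1\le i\le n$, where
$$y_i=f_i+\sigma_i\epsilon_i .$$
The pairs $(x_i,f_i)\in\mathbb R^p\times\mathbb R$ have law $G$, the $\sigma_i>0$ have law $F_\sigma$, and the $\epsilon_i$ have law $F_\epsilon$ with mean $0$ and variance $1$. All of these are independent. The target is the best linear approximation $\beta=\mathbb E[xx^T]^{-1}\mathbb E[xf]$. This is the model of Long [12] when $f_i=f(x_i)$. We also allow $f_i$ to depend on variables omitted from $x_i$.

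Put $g=f-x^T\beta$, $B=\mathbb E[xx^T]^{-1}$ and $A=B\,\mathbb E[g^2xx^T]B$. Long showed that weighted least squares (WLS) with weights $w(\sigma)$ has asymptotic variance
$$\nu(w)=\frac{\mathbb E[w^2]A+\mathbb E[\sigma^2w^2]B}{\mathbb E[w]^2}.\tag{1.1}$$
He also showed that the best weights have the form $(\sigma^2+\Delta)^{-1}$, and that $\Delta$ can be estimated without changing the limit. These results fix $f$ and let $n$ grow. We fix $n$ and require an improvement for all $f$ at once.

Section 2 describes the obstacle informally. Section 3 discusses earlier work and states the results. Section 4 evaluates the asymptotic gain in an example, and Section 5 lists limitations. All proofs are in the appendix.

## 2 Weighting and Unobserved Eclipses

This section is heuristic. Suppose we estimate the mean magnitude $\mu$ of a star observed at random phases. Replacing $\bar y$ by $\bar y+h$ changes the mean squared error by $\mathbb E[h^2]+2\mathbb E[h(\bar y-\mu)]$.

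Now give the star an eclipse of width $\eta$ and depth $t/\eta$, with $\eta$ tiny. This moves $\mu$ by about $t$, but the eclipse is almost never sampled. When it is sampled, adaptive weights become nearly equal and $h\approx0$. The change in risk therefore moves by about $-2t\,\mathbb E[h]$. Since $t$ is arbitrary, any bias makes the estimator worse than $\bar y$ for some light curve.

Choosing the weights on one half of the data and applying them to the other half removes the bias. But the weights then cannot react to an eclipse in the second half, and again the estimator can lose to $\bar y$.

We need a statistic that depends on every observation being reweighted, but carries no information about which observation received which error bar. We use two such statistics. The first is the sum of a pair of responses. The second is a copy of the data with noise added to make all the variances equal.

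## 3 Finite Sample Theory

### 3.1 Problem Setup and Related Literature

Throughout, $\mathbb E|x|^2$, $\mathbb E f^2$ and $\mathbb E\sigma^4$ are finite and $\mathbb E[xx^T]$ is nonsingular. Let $X$ have rows $x_i^T$ and put $a_i=(X^TX)^{-1}x_i$, so that OLS is $\widehat\beta=\sum a_iy_i$.

As in [12], let $\Gamma$ be a linear functional that is positive on positive definite matrices, such as the trace or one diagonal entry. Write $\|u\|^2=\Gamma(uu^T)$, and write $|u|$ for the Euclidean norm. Since OLS needs full rank, we define the risk of an estimator $\delta$ as
$$R(\delta)=\mathbb E\big[\|\delta-\beta\|^2\,\mathbf 1\{\operatorname{rank}X=p\}\big].$$
Call $\delta$ *safe* for a class of distributions if $R(\delta)\le R(\widehat\beta)$ throughout the class. OLS is inadmissible if some safe estimator has smaller risk somewhere. Averaging a randomized estimator over its randomization does not increase its risk, so our impossibility results need only treat nonrandomized estimators.

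The closest earlier result is due to Rukhin [16]. In the normal random effects model, where $x\equiv1$ and both $f$ and $\epsilon$ are normal, he showed that the sample mean is inadmissible for $n>3$. This belongs to a tradition of combining normal estimators that includes [5]. Our positive results allow regressors and an arbitrary law of $f$.

Bryan, Zhou and Li [6] characterize the fixed weights that beat OLS in finite samples, and treat random weights asymptotically. Gafarov [8] gives another asymptotic guarantee. Both assume that the linear model is correct. By (1.1), no fixed nonconstant weighting beats OLS when $A$ is large.

Stein effects for a single coordinate are known in location families [1] and in correctly specified normal regression with random covariates [4, 17]. Like Brown's ancillarity paradox [4], our regression estimators gain by averaging over an ancillary statistic. Here it is the assignment of error bars to design points. Other borrowed techniques are credited where they are used.

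### 3.2 Unrestricted Errors

**Theorem 3.1.** *Let $n\ge p\ge1$. If $\delta$ is safe for all finitely supported $G$, $F_\sigma$ and $F_\epsilon$, then $\|\delta-\widehat\beta\|=0$ for every data set with $\operatorname{rank}X=p$. Hence OLS is admissible in every class containing these distributions.*

The proof is in Section A.1. Knowing the variances, and knowing that all moments are finite, permits no safe improvement. There is also no ordinary Stein effect when $p\ge3$.

### 3.3 Errors with a Bounded Third Moment

Suppose that $\mathbb E|\epsilon|^3\le\kappa$ for a known $\kappa$. Group the observations into consecutive pairs and put
$$b_k=\tfrac12(\sigma_{2k-1}^2-\sigma_{2k}^2)(a_{2k-1}-a_{2k}),\qquad \tau_k=\sigma_{2k-1}+\sigma_{2k}.$$
Select $m$ pairs with $\|b_k\|>0$, by any rule that depends only on the numbers $\|b_k\|$. For example, select all of them. With $k$ running over the selected pairs, define
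$$z_k=\frac{y_{2k-1}+y_{2k}}{\|b_k\|},\qquad U^2=\sum_k\frac{\tau_k^2}{\|b_k\|^2},\qquad V^2=\frac14\sum_k\tau_k^2\|a_{2k-1}-a_{2k}\|^2 .$$
If $m\le2$, let $\widehat\beta_P=\widehat\beta$. Otherwise let $K_1=10\kappa U^2V/(m-2)$ and
$$\widehat\beta_P=\widehat\beta-\frac{m-2}{K_1^2+|z|^2}\sum_k z_k\frac{b_k}{\|b_k\|}.$$
Shrinkage factors of this form were used for non-normal errors by James and Stein [10].

**Theorem 3.2.** *Assume $\mathbb E|\epsilon|^3\le\kappa$. Condition on all the $(x_i,f_i)$ and on the unordered pairs $\{\sigma_{2k-1},\sigma_{2k}\}$. Then $\widehat\beta_P$ has the same conditional mean as $\widehat\beta$. When $m\ge3$, its conditional risk is smaller by at least*
$$\frac{(m-2)^2}{2(K_1^2+|\theta|^2)},\qquad\text{where }\theta_k=\frac{f_{2k-1}+f_{2k}}{\|b_k\|}.$$
*In particular, OLS is inadmissible in this class for every $\Gamma$ and every $n\ge\max(6,p)$.*

The proof is in Section A.2. The improvement is strict whenever OLS has finite risk and $P(m\ge3)>0$. It can be of the same order as the risk. Indeed, the bound is of order $1/n$ if $m\asymp n$, $\|b_k\|\asymp1/n$, $\|a_i\|=O(1/n)$, and the $\sigma_i$ and $f_i$ are bounded.

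### 3.4 Normal Errors

With normal errors, a safe estimator can outperform all weightings asymptotically. Set aside the first $n_0$ observations. Let $I$ index the other $N=n-n_0$, and let bars denote averages over $I$. For $i\in I$, let $\widehat f_i$ be any prediction of $f_i$ computed from $X$ and the first $n_0$ observations.

Let $\ell_i$ be the leverages of the design restricted to $I$, and let $\ell_*=\max\ell_i$. Fix $\eta\in(0,1/4]$ and define
$$v_i=\frac{\sigma_i^{-2}}{\overline{\sigma^{-2}}}-1,\qquad \gamma=\overline{\sigma^2}-\frac1{\overline{\sigma^{-2}}},\qquad \omega=\frac{\sum_I v_i^2}{(N-1)\gamma},$$
$$S=(1+\eta^{-1})\max_I\sigma_i^2,\qquad K_2=\max\big(1,\;20\,\omega S\sqrt{p\ell_*}\big).$$
Following [11, 14], we split each response in two. Draw independent $\xi_i\sim N(0,S-\sigma_i^2)$ and set
$$y_i'=y_i+\xi_i,\qquad y_i''=y_i-\frac{\sigma_i^2}{S-\sigma_i^2}\,\xi_i .$$
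The $y_i'$ all have the same error variance. We use them to estimate the prediction error $D=\sum_I\ell_i(f_i-\widehat f_i)^2$ by
$$\widehat D=\max\Big(\sum_I\ell_i\big[(y_i'-\widehat f_i)^2-S\big],\,0\Big).$$
If $\gamma=0$ or $p\ell_*>1/400$, let $\widehat\beta_S=\widehat\beta$. Otherwise let
$$\widehat\beta_S=\widehat\beta+\frac1{K_2+\omega\widehat D}\sum_I a_iv_i\,(y_i''-\widehat f_i).\tag{3.1}$$
Reweighting only the residuals from a preliminary fit is familiar from augmented weighting [15]. The factor in front of the sum is what gives the finite sample guarantee.

**Assumptions 1 (Asymptotic Regime).** *The response function satisfies $f_i=f(x_i)$. The moments $\mathbb E|x|^8$, $\mathbb E g^4$ and $\mathbb E\sigma^6$ are finite, and $\sigma$ is bounded away from zero. We take $n_0\to\infty$, $n_0/n\to0$ and $\eta=1/(4+\log n)$. Finally $\widehat f_i=\widehat f(x_i)$, where $\widehat f$ is fitted to the first $n_0$ observations and $\int|x|^2(\widehat f-f)^2\,dG\to0$ in probability.*

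The last condition requires no smoothness of $f$. Stone [18] constructed regression estimators that are consistent in $L^2$ for every distribution with a square integrable response. Apply one to the response $(1+|x|)y$ and divide the result by $1+|x|$.

**Theorem 3.3.** *Let $\epsilon\sim N(0,1)$.*

*(a) The estimator $\widehat\beta_S$ is safe for every $n$, $G$, $F_\sigma$ and $\Gamma$, and for every choice of the predictions. More precisely, condition on all the $(x_i,f_i)$, on the first $n_0$ observations, and on the multiset $\{\sigma_i\}_{i\in I}$. Then $\widehat\beta_S$ has the same conditional mean as $\widehat\beta$. When (3.1) is used, its conditional risk is smaller by at least*
$$\frac{\gamma}{3(K_2+\omega D)}\sum_I\|a_i\|^2 .$$

*(b) Under Assumptions 1,*
$$\sqrt n(\widehat\beta_S-\beta)\xrightarrow{d}N(0,\nu_*),\qquad \nu_*=A+\frac{B}{\mathbb E[\sigma^{-2}]}.$$

*Both parts remain true after averaging $\widehat\beta_S$ over the $\xi_i$.*

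The proof is in Section A.3. The variance $\nu_*$ has the coefficient of OLS on $A$ and the coefficient of inverse variance weighting on $B$. By the Cauchy–Schwarz inequality, each is the smallest possible in (1.1). Thus $\nu_*\preceq\nu(w)$ for all $w$. If $\Gamma(A)>0$ and $\sigma$ is not constant, then $\Gamma(\nu_*)<\Gamma(\nu(w))$ for all $w$, including Long's optimal weights.

When $p\ell_*>1/400$, one may use $\widehat\beta_P$ in place of $\widehat\beta$. This choice depends only on $X$, so the result is still safe for the given $\Gamma$.

### 3.5 Estimating a Mean

Sharper statements are possible when $x\equiv1$. Then $G$ is the law of $f$, the target is its mean $\mu$, and OLS is $\bar y$. The next theorem makes the argument of Section 2 rigorous for arbitrary estimators.

**Theorem 3.4.** *Fix $n$, $F_\sigma$ and $F_\epsilon$. An estimator of $\mu$ that is safe for all $G$ is unbiased for all $G$.*

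**Corollary 3.1.** *Let $n\ge3$, let the errors be normal, and let $F_\sigma$ be finitely supported and not a point mass. The adaptive estimator of [12, Section 3.5], with OLS as the initial estimator, has larger risk than $\bar y$ for some $G$.*

The proofs are in Sections A.4 and A.5.

An unbiased improvement does exist. Let $d_i=\sigma_i^2-n^{-1}\sum_j\sigma_j^2$ and $s=\max_i\sigma_i^2$. Obtain $y_i'$ by adding independent $N(0,s-\sigma_i^2)$ noise to $y_i$, and put
$$\widetilde\mu=\bar y-\frac{n-2}{n}\,\frac{d^Ty'}{|y'|^2}.$$

**Theorem 3.5.** *Let the errors be normal, fix $F_\sigma$, and let $G$ vary freely. Then $\bar y$ is admissible if and only if $n\le2$ or $F_\sigma$ is a point mass. For $n\ge3$, conditionally on the $\sigma_i$,*
$$R(\widetilde\mu)\le R(\bar y)-\frac{(n-2)^2\,|d|^2}{n^4\,(\mathbb E f^2+s)} .$$

The proof is in Section A.6. This extends the inadmissibility result of [16] to every law of the random effects, and to $n=3$.

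Our last result shows that normality in Theorem 3.3 cannot be replaced by a moment bound.

**Theorem 3.6.** *Fix $n$ and two distinct positive numbers, and let $\kappa$ exceed the third absolute moment of $N(0,1)$. Suppose that $\delta$ is safe for all $G$, all $F_\sigma$ supported on the two numbers, and all $F_\epsilon$ with $\mathbb E|\epsilon|^3\le\kappa$. Then $\delta=\bar y$ for Lebesgue almost every $y$, whenever the $\sigma_i$ take only those two values.*

The proof is in Section A.7. Such an estimator gains nothing even when the errors happen to be normal. This does not conflict with Theorem 3.2, because every $b_k$ vanishes when $x\equiv1$.

## 4 Numerical Illustration

Long's example fits a line to $f(t)=t^2$ with $t$ uniform on $(0,1)$. The error bars are $0.01$, $0.1$ and $1$, with probabilities $0.05$, $0.9$ and $0.05$. Direct integration gives $\operatorname{tr}A=43/315$ and $\operatorname{tr}B=16$. The following values come from (1.1) and Theorem 3.3, not from simulation.

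| Estimator | Trace of asymptotic variance |
|---|---|
| Inverse variance WLS | 1.991 |
| OLS | 1.081 |
| Optimal weights $(\sigma^2+\Delta)^{-1}$ | 0.294 |
| $\widehat\beta_S$ | 0.164 |

The last entry is only a limit. Our constants were chosen to keep the proofs short, and with error bars this dispersed $K_2$ is close to $1$ only for very large $n$.

## 5 Discussion

### 5.1 Limitations

Theorems 3.2 and 3.3 apply directly when $f_i=f(x_i)$. The impossibility results use the freedom for $f_i$ to vary at a fixed $x_i$. Some restriction of this kind is unavoidable, since otherwise OLS is trivially improved by weighting within replicated design points.

We do not claim that six is the smallest sample size in Theorem 3.2. Theorem 3.6 leaves open the case of three or more error levels. All the positive results require the error bars to be independent of $(x,f)$.

### 5.2 Conclusions

Under misspecification, error variances alone are enough to improve on OLS asymptotically, but not at a fixed sample size. A moment bound restores a guaranteed improvement for slopes. With normal errors, the guarantee is compatible with a smaller asymptotic variance than any weighting attains.

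## Appendix A: Technical Notes

Write $e_i=\sigma_i\epsilon_i$, and let $\langle\cdot,\cdot\rangle$ be the bilinear form of $\|\cdot\|^2$. For an estimator $\widehat\beta+h$, the excess risk over OLS is
$$\mathcal D=\mathbb E\big[\|h\|^2+2\langle h,\widehat\beta-\beta\rangle\big],$$
where expectations are restricted to full rank designs.

### A.1 Proof of Theorem 3.1

We identify vectors whose difference has $\|\cdot\|=0$. Fix a finitely supported $F_\sigma$.

**1. The noiseless problem.** Take a finite list of points $(x_j,f_j)$, with repetitions allowed. Draw labels $J=(j_1,\dots,j_n)$ independently from a probability vector $\theta$, and observe these points without noise. Put $S_\theta=\sum\theta_jx_jx_j^T$ and $\beta_\theta=S_\theta^{-1}\sum\theta_jx_jf_j$. We claim that if $h(J,\sigma)$ has $\mathcal D\le0$ whenever $S_\theta$ is nonsingular, then $h=0$ on all full rank samples.

We use the stepwise Bayes method [13], with a determinant weight as in [7]. Suppose the claim fails. Among the full rank samples with $h\ne0$, choose one whose set of labels $T$ is minimal. For $\theta$ supported on $T$, only samples containing every label of $T$ contribute to $\mathcal D$.

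Integrate $\mathcal D$ over this face of the simplex against $\det(S_\theta)\prod_{j\in T}\theta_j^{-1}\,d\theta$. For a sample with label counts $N_j\ge1$, this amounts to integrating against $\det(S_\theta)$ times a positive multiple of the Dirichlet$(N)$ law.

By Cramer's rule and the Cauchy–Binet formula, both $\det(S_\theta)$ and $\det(S_\theta)\beta_\theta$ are linear combinations of products of $p$ distinct coordinates of $\theta$. The Dirichlet mean of such a product is the corresponding product of the $N_j$, divided by $n(n+1)\cdots(n+p-1)$. Hence the Dirichlet mean of $\det(S_\theta)(\widehat\beta-\beta_\theta)$ is proportional to $\widehat\beta-\beta_{N/n}=0$.

All cross terms therefore vanish. The integral is a positive combination of the values $\|h\|^2$, so it is positive. This contradicts $\mathcal D\le0$.

**2. A bound on the noiseless excess risk.** Let $\widehat\beta+h$ be safe, and let $\mathcal D_0(G)$ be its excess risk when every $\epsilon_i$ is replaced by $0$. Let $\epsilon$ equal $\pm L$ with probability $1/(2L^2)$ each, and $0$ otherwise. Let $E_L$ be the event that some $\epsilon_i\ne0$. Safety gives
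$$(1-L^{-2})^n\,\mathcal D_0(G)\le-\mathbb E\big[(\|h\|^2+2\langle h,\widehat\beta-\beta\rangle)\mathbf 1_{E_L}\big].\tag{A.1}$$
The right side is at most $\mathbb E[\|\widehat\beta-\beta\|^2\mathbf 1_{E_L}]$, which tends to $\mathbb E[\sigma^2]\,\mathbb E\sum\|a_i\|^2$ as $L\to\infty$. Thus $\mathcal D_0(G)\le C$, where $C$ depends on $G$ only through its finite set of $x$ values.

**3. The correction is sublinear.** Fix a full rank $X$ and vectors $f,u\in\mathbb R^n$. Apply part 2 to laws on the list $(x_j,f_j+Lu_j)$, $1\le j\le n$, and divide by $L^2$. This shows that $h/L$, viewed as a function of $(J,\sigma)$, has noiseless excess risk at most $C/L^2$ for the list $(x_j,u_j+f_j/L)$.

Taking $\theta$ uniform shows that the finitely many values of $h/L$ stay bounded as $L\to\infty$. Any limit point satisfies the hypothesis of part 1 for the list $(x_j,u_j)$, and so is zero. Therefore $\|h(X,f+Lu,\sigma)\|=o(L)$.

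**4. Conclusion.** The event $E_L$ has probability $O(L^{-2})$ and consists of finitely many configurations of the form treated in part 3. On it, $\|h\|=o(L)$ and $\|\widehat\beta-\beta\|=O(L)$. So the right side of (A.1) tends to zero, and $\mathcal D_0(G)\le0$ for all finitely supported $G$. By part 1, $h=0$ whenever the $\sigma_i$ lie in the support of $F_\sigma$. That support was an arbitrary finite set. ∎

### A.2 Proof of Theorem 3.2

All expectations are conditional as in the statement. Let $c=m-2\ge1$ and $\psi(z)=cz/(K_1^2+|z|^2)$, so that $h=-\sum_k\psi_k(z)b_k/\|b_k\|$.

**1. Symmetrization.** Swapping $(\sigma_{2k-1},\epsilon_{2k-1})$ with $(\sigma_{2k},\epsilon_{2k})$ preserves the conditional law. It leaves $z$, $K_1$ and the selection unchanged, and it reverses the sign of $b_k$. Hence $\mathbb Eh=0$.

The error $\widehat\beta-\beta$ is a term invariant under all swaps, plus the sum over all pairs of $\frac12(a_{2k-1}-a_{2k})(e_{2k-1}-e_{2k})$. Each summand changes sign under its own swap only. For a selected pair, put
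$$u_k=\frac{e_{2k-1}+e_{2k}}{\|b_k\|},\qquad v_k=\|b_k\|\,\frac{e_{2k-1}-e_{2k}}{\sigma_{2k-1}^2-\sigma_{2k}^2}.$$
Then its summand is $v_kb_k/\|b_k\|$, and $z=\theta+u$. Averaging over the swaps gives
$$\mathcal D=\mathbb E\big[|\psi(\theta+u)|^2-2v^T\psi(\theta+u)\big].$$

**2. Moments.** We have $\mathbb Ev=0$, $\mathbb E[uv^T]=I_m$ and $\mathbb E|u|^2\le U^2$. The Minkowski and Hölder inequalities give $\mathbb E[|v||u|^2]\le\kappa U^2V$. By Cauchy–Schwarz,
$$UV\ge\sum_k\frac{\tau_k^2}{|\sigma_{2k-1}^2-\sigma_{2k}^2|}\ge m .$$
Since $\kappa\ge1$, it follows that $U/K_1\le1/10$.

**3. Expansion.** Let $w=(\theta,K_1)\in\mathbb R^{m+1}$ and $r=|w|$, and regard $u$ as $(u,0)$. Then $\psi(\theta+u)/c$ consists of the first $m$ coordinates of $(w+u)/|w+u|^2$. Identify a plane containing $w$ and $u$ with $\mathbb C$. There this inversion is the conjugate of the reciprocal, and
$$\frac1{w+u}-\frac1w+\frac u{w^2}=\frac{u^2}{w^2(w+u)} .$$
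Since $|w+u|\ge K_1$, we obtain
$$|\psi(\theta+u)-\psi(\theta)-\nabla\psi(\theta)u|\le\frac{c|u|^2}{K_1r^2},\qquad |\psi(\theta+u)|\le\frac cr\Big(1+\frac{|u|}{K_1}\Big).$$
Also $\operatorname{tr}\nabla\psi(\theta)=c(m-2|\theta|^2/r^2)/r^2\ge c^2/r^2$. Therefore
$$r^2\mathcal D\le c^2\Big(1+\frac U{K_1}\Big)^2-2c^2+\frac{2c\kappa U^2V}{K_1}\le(1.21-2+0.2)c^2\le-\frac{c^2}2 .$$

For inadmissibility, select all pairs with $\|b_k\|>0$. Take $G$ supported on $n$ points with generic $x$ values, and $F_\sigma$ supported on two points. Then the risks are finite and $P(m\ge3)>0$. ∎

### A.3 Proof of Theorem 3.3

Expectations are conditional as in part (a), and we assume that (3.1) is used. The form $\|\cdot\|^2$ is a sum of squares of linear forms, so it suffices to treat one contrast $c^T\beta$. Put $\alpha_i=c^Ta_i$ for $i\in I$. If $\alpha=0$ there is nothing to prove, so normalize $|\alpha|=1$. Since $\alpha$ lies in the column space of the restricted design, $\alpha_i^2\le\ell_i$. Also $\sum_I\ell_i\le p$.

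Let $r_i=f_i-\widehat f_i$, $e_i'=y_i'-f_i$, $e_i''=y_i''-f_i$ and $\chi=(K_2+\omega\widehat D)^{-1}$. The correction to the contrast is
$$h=\chi\sum_I\alpha_iv_i(r_i+e_i'').$$

**1. Averaging over the assignment of error bars.** Given the $\sigma_i$, the vectors $e'$ and $e''$ are independent, and
$$e'\sim N(0,SI_N),\qquad \operatorname{Var}(e_i'')\le(1+\eta)\sigma_i^2,\qquad e_i=\frac{\sigma_i^2}Se_i'+\Big(1-\frac{\sigma_i^2}S\Big)e_i'',\qquad \mathbb E[e_ie_i'']=\sigma_i^2 .$$
The law of $e'$ does not depend on the order of the $\sigma_i$. That order is therefore still uniformly random given $e'$, while $\chi$ is a function of $e'$. Since $\bar v=0$, we get $\mathbb E[h\mid e']=0$.

Let $\Pi$ be the centering projection on $\mathbb R^N$. For a uniform permutation $\pi$ and fixed vectors $s,t,q$,
$$\mathbb E\Big[\sum_is_iv_{\pi(i)}\sum_jt_jq_{\pi(j)}\Big]=\frac{v^Tq}{N-1}\,s^T\Pi t .$$
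Direct calculation gives $\overline{v^2\sigma^2}=\gamma$ and $\overline{v\sigma^2}=-\gamma$. Writing $\circ$ for the entrywise product and using $|\alpha\circ r|^2\le D$, we find
$$\mathbb E[h^2\mid e']\le\gamma\chi^2(\omega D+1+\eta),\tag{A.2}$$
$$\mathbb E[h\,\alpha^Te\mid e']=-\gamma\chi\Big(1+\frac N{(N-1)S}(\alpha\circ r)^T\Pi(\alpha\circ e')\Big).\tag{A.3}$$

**2. The cross term.** Gaussian integration by parts gives $\mathbb E[\chi e_i']=S\,\mathbb E[\partial_i\chi]$. We have $|\partial_i\chi|\le2\omega\chi^2\ell_i|r_i+e_i'|$ and $\sum\ell_i(r_i+e_i')^2\le\widehat D+pS$. Hence
$$|(\alpha\circ r)^T\Pi(\alpha\circ\nabla\chi)|\le2\omega\ell_*\chi^2\sqrt{D(\widehat D+pS)}\le\omega\ell_*\chi^2(D+\widehat D+pS).$$
Put $T=K_2+\omega D$, $\phi=T\chi$ and $\lambda=p\ell_*(1+\omega S/K_2)^2$. The last bound is at most $\lambda(\phi^2+\phi)/T$. The definition of $K_2$ and the condition $p\ell_*\le1/400$ give $\lambda\le1/100$.

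The OLS error in the contrast is $\alpha^Te$ plus a conditional constant. So (A.2), (A.3) and $N/(N-1)\le2$ yield
$$\frac T\gamma\,\mathcal D\le-1+\mathbb E(\phi-1)^2+(\eta+4\lambda)\mathbb E\phi^2+4\lambda\mathbb E\phi .\tag{A.4}$$

**3. The ratio $\phi$ is close to one.** Let
$$Z=\frac\omega T\Big(\sum_I\ell_i\big[(r_i+e_i')^2-S\big]-D\Big),$$
so that $1/\phi=\max(1+Z,K_2/T)$. Then $|1/\phi-1|\le|Z|$ and $\phi\le T/K_2$. Applying $|\phi-1|\le|Z|\phi$ twice gives
$$|\phi-1|\le|Z|+\frac T{K_2}Z^2 .$$
The variable $Z$ is centered, and
$$\mathbb EZ^2\le\frac{\omega^2\ell_*(4SD+2pS^2)}{T^2}\le\frac{2\lambda K_2}T .$$
It is a sum of independent terms $a(\zeta^2-1)+b\zeta$ with $\zeta$ standard normal. Each has fourth cumulant $48a^2(a^2+b^2)\le12(2a^2+b^2)^2$. Thus $\mathbb EZ^4\le15(\mathbb EZ^2)^2$, and
$$\big(\mathbb E(\phi-1)^2\big)^{1/2}\le\sqrt{2\lambda}+8\lambda .$$
It follows that $\mathbb E(\phi-1)^2\le5\lambda$, $\mathbb E\phi^2\le3/2$ and $\mathbb E\phi\le5/4$. The right side of (A.4) is at most $-1+16\lambda+\frac32\eta\le-\frac13$. This proves (a). Jensen's inequality extends it to the averaged estimator.

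**4. The limit.** If $\sigma$ is constant, then $\widehat\beta_S=\widehat\beta$ and (b) is the usual limit for OLS. Otherwise $\gamma$ and $\omega$ converge to positive constants. The moment conditions give $\ell_*=o_P(n^{-3/4})$ and $S=o_P(n^{1/3}\log n)$, so $\ell_*S^2\to0$ in probability. With probability tending to one, (3.1) is used and $K_2=1$.

Next, $D\le O_P(1)\,N^{-1}\sum_I|x_i|^2r_i^2=o_P(1)$, and
$$\mathbb E(\widehat D-D)^2\le\ell_*(4SD+2pS^2)=o_P(1).$$
Hence $\mathbb E(\chi-1)^2=o_P(1)$. Let $h^*=\sum_I\alpha_iv_ie_i$, which has second moment $\gamma$. Since $\chi\le1$ and $\operatorname{Var}(e_i''-e_i\mid\sigma)\le\eta\sigma_i^2$,
$$\mathbb E|h-h^*|\le\sqrt{\gamma(\omega D+\eta)}+\sqrt{\gamma\,\mathbb E(\chi-1)^2}=o_P(1).$$
The same bound holds after averaging $h$ over the $\xi_i$, because $h^*$ does not involve them.

Before normalization, $|\alpha|=O_P(n^{-1/2})$. Adding $\sum_Ia_iv_ie_i$ to $\widehat\beta-\beta=\sum a_i(g_i+e_i)$, and using $n_0/n\to0$, we obtain
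$$\sqrt n(\widehat\beta_S-\beta)=\frac B{\sqrt n}\sum_{i=1}^nx_i\Big(g_i+\frac{\epsilon_i}{\sigma_i\,\mathbb E[\sigma^{-2}]}\Big)+o_P(1),$$
where $\mathbb E[\sigma^{-2}]$ is now unconditional. The central limit theorem gives (b). ∎

### A.4 Proof of Theorem 3.4

We apply the information inequality method of [9] twice. Let $b(G)$ be the bias of a safe estimator $\delta$, and let $H_L=N(L,\Delta)$.

**1. Comparison with distant laws.** Let $G_\theta=(1-\theta)G+\theta H_L$ and $t=L-\mu(G)$. The function $b(G_\theta)$ is a polynomial in $\theta$. If $M$ counts the $f_i$ drawn from $H_L$, then
$$t+\frac d{d\theta}b(G_\theta)=\frac{\operatorname{Cov}(\delta,M)}{\theta(1-\theta)} .$$
Safety gives $n\operatorname{Var}(\delta)\le t^2\theta(1-\theta)+C$, with $C$ independent of $L$ and $\theta$. By Cauchy–Schwarz,
$$\frac d{d\theta}b(G_\theta)\le\sqrt{t^2+\frac C{\theta(1-\theta)}}-t .$$
As $L\to\infty$, the integral of the right side over $(0,1)$ tends to zero by dominated convergence. The case $L\to-\infty$ is symmetric. Thus
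$$\limsup_{L\to\infty}b(H_L)\le b(G)\le\liminf_{L\to-\infty}b(H_L).\tag{A.5}$$

**2. Wide normal laws have small bias.** Under $H_L$, let
$$\rho=\mathbb E\operatorname{Var}(f_1\mid y_1,\sigma_1)=\mathbb E\operatorname{Var}(e_1\mid y_1,\sigma_1).$$
The score for $L$ is $\Delta^{-1}\sum_i\mathbb E[f_i-L\mid y_i,\sigma_i]$. Its variance is $n(\Delta-\rho)/\Delta^2\le n/(\Delta+\rho)$. Writing $b$ and $b'$ for $b(H_L)$ and its derivative in $L$, the information inequality and safety give
$$b^2+(1+b')^2\,\frac{\Delta+\rho}n\le\frac{\Delta+\mathbb E\sigma^2}n .$$
So $b$ is bounded in $L$, and $b'\to0$ along some sequences $L\to\infty$ and $L\to-\infty$. Using these sequences in (A.5) gives
$$b(G)^2\le\frac{\mathbb E\sigma^2-\rho}n=\frac{\mathbb E\,\widehat e^{\,2}}n,\qquad\text{where }\widehat e=\mathbb E[e_1\mid y_1,\sigma_1].$$

Let $\varphi$ be the $N(0,\Delta)$ density. Since $\mathbb E[e_1\mid\sigma_1]=0$,
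$$\mathbb E|\widehat e|\le\mathbb E\int|e_1|\,|\varphi(z-e_1)-\varphi(z)|\,dz\le\frac{\mathbb E\sigma^2}{\sqrt\Delta}.$$
Conditional expectations of $e_1$ have uniformly integrable squares. Hence $\mathbb E\,\widehat e^{\,2}\to0$ as $\Delta\to\infty$, and $b(G)=0$. ∎

### A.5 Proof of Corollary 3.1

Here the adaptive estimator is the weighted mean with weights $(\sigma_i^2+\widehat\Delta)^{-1}$, where
$$\widehat\Delta=\max\Big(\sum_iq_i\big[(y_i-\bar y)^2-\sigma_i^2\big],0\Big),\qquad q_i=\frac{\sigma_i^{-4}}{\sum_j\sigma_j^{-4}}.$$
Suppose it is safe. By Theorem 3.4, $\mathbb Eh=0$ for every law $G$ on $\{0,L\}$. This expectation is a polynomial in $G(\{L\})$. Comparing coefficients and using symmetry shows that $\mathbb Eh=0$ given $f=(L,0,\dots,0)$.

Condition on this $f$ and let $L\to\infty$. Uniformly on the event $\max|e_i|\le\sqrt L$,
$$\widehat\Delta/L^2\to c_1,\qquad\text{where }c_j=q_j(1-2/n)+n^{-2}.$$
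The normalized weights are $n^{-1}(1-d_i/\widehat\Delta)+O(\widehat\Delta^{-2})$, so $Lh\to-d_1/(nc_1)$ uniformly on that event. Its complement is negligible, because $|h|\le L+2\max|e_i|$ and the errors are normal. By exchangeability,
$$L\,\mathbb Eh\to-\frac1{n^2}\,\mathbb E\sum_j\frac{d_j}{c_j}.$$
The $d_j$ sum to zero. For $n\ge3$, a larger $d_j$ has a strictly smaller $c_j$. So the sum is positive unless all the $\sigma_j$ are equal. The limit is therefore negative, a contradiction. ∎

### A.6 Proof of Theorem 3.5

**1. Domination for $n\ge3$.** Condition on the $\sigma_i$. Let $c=n-2$ and $h=\widetilde\mu-\bar y$. The pairs $(f_i,y_i')$ are i.i.d. and $\sum d_i=0$. So $h$ has mean zero and is uncorrelated with symmetric functions of these pairs, including $\bar f-\mu$.

Gaussian integration by parts gives $\mathbb E[h\bar e]=n^{-1}\sum\sigma_i^2\,\mathbb E[\partial_ih]$. By the same symmetry, we may replace $\sigma_i^2$ by $d_i$ in this sum. Hence
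$$n^2\mathcal D=(c^2+4c)\,\mathbb E\frac{(d^Ty')^2}{|y'|^4}-2c|d|^2\,\mathbb E\frac1{|y'|^2}.$$
These expectations are finite because $n\ge3$. Exchangeability gives
$$\mathbb E\frac{(d^Ty')^2}{|y'|^4}=|d|^2\Big(\frac1n\mathbb E\frac1{|y'|^2}-\mathbb E\frac{y_1'y_2'}{|y'|^4}\Big).$$
Independence gives
$$\mathbb E\frac{y_1'y_2'}{|y'|^4}=\int_0^\infty t\,\big(\mathbb E[y_1'e^{-ty_1'^2}]\big)^2\big(\mathbb E[e^{-ty_1'^2}]\big)^{n-2}\,dt\ge0 .$$
Thus $\mathcal D\le-(n-2)^2n^{-3}|d|^2\,\mathbb E|y'|^{-2}$. Jensen's inequality gives the stated bound.

**2. Admissibility in the remaining cases.** Let $\bar y+h$ be safe. By Theorem 3.4, $\mathbb Eh=0$ under $G=N(L,\Delta)$ for all $L$. Differentiating at $L=0$ gives $\mathbb E[h\sum y_i/(\sigma_i^2+\Delta)]=0$. Under $G=N(0,\Delta)$, safety therefore implies
$$\mathbb Eh^2\le-\frac2n\,\mathbb E\Big[h\sum_i\frac{\sigma_i^2y_i}{\sigma_i^2+\Delta}\Big]=\frac2n\,\mathbb E_\sigma\int h\sum_i\sigma_i^2\,\partial_ip_\Delta\,dy,\tag{A.6}$$
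where $p_\Delta$ is the density of $y$ given $\sigma$. If $F_\sigma$ is a point mass, the right side vanishes and $h=0$ almost everywhere.

For $n\le2$ we use the method of [2, 3]. By Cauchy–Schwarz, (A.6) bounds $\mathbb Eh^2$ uniformly in $\Delta$, so we may integrate it against a finite measure on $\Delta$. Choose this measure so that the corresponding mixture of $N(0,\Delta I_n)$ densities is
$$m_0(z)=(1+|z|^2)^{-a}e^{-t|z|^2},\qquad 0<a,t<1 .$$
This is possible because $m_0$ is integrable and completely monotone in $|z|^2$.

The mixture $m$ of the $p_\Delta$ is $m_0$ convolved with the noise law. Convolution does not increase $\mathcal J(m)=\int|\nabla m|^2/m$. So Cauchy–Schwarz gives
$$\mathbb E_\sigma\int h^2m\,dy\le\frac4n\,\mathbb E[\sigma^4]\,\mathcal J(m_0).$$
For $n\le2$,
$$\mathcal J(m_0)\le8a^2\int(1+|z|^2)^{-1-a}dz+8t^2\int|z|^{2-2a}e^{-t|z|^2}dz=O(a+t^a).$$
Let $a\to0$, with $t\to0$ so fast that $t^a\to0$. Then $m\to1$ pointwise, and Fatou's lemma gives $h=0$ almost everywhere. ∎

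### A.7 Proof of Theorem 3.6

Rescale so that the two error bars are $1$ and $\rho>1$. Let $h=\delta-\bar y$. Consider a data set whose first $k$ error bars equal $1$ and whose others equal $\rho$, and let $\Sigma$ be its diagonal matrix of variances. Let $h_k(y)$ be the average of $h$ over all orderings of this data set. It suffices to show that every $h_k$ vanishes almost everywhere. Under normal errors this gives $\mathbb E[h(\bar y-\mu)]=0$, and safety then forces $\mathbb Eh^2=0$.

**1. A bounded kernel.** For finitely supported $G$, Theorem 3.4 and comparison of polynomial coefficients show that $h$ has mean zero given the multiset of the $f_i$. Safety then gives $\mathbb Eh^2\le4\mathbb E\bar e^2\le4\rho^2$.

Take normal errors, $F_\sigma$ uniform on $\{1,\rho\}$, and $G$ the empirical law of a vector $f\in\mathbb R^n$. This shows that $|h_k|*N(0,\Sigma)$ is bounded uniformly in $f$. Therefore $H=h_k*N(0,\Sigma/2)$ is bounded and continuous. For finite signed measures, define
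$$\Lambda(P,Q)=\int H\,d(P^{\otimes k}\otimes Q^{\otimes(n-k)}).$$

**2. Extension to signed measures.** Write $F^{(c)}$ for the image of $F$ under multiplication by $c$. Apply Theorem 3.4 with error law $N(0,\frac12)*F$, and compare coefficients in the probability $F_\sigma(\{1\})$. Whenever this error law is allowed, we get
$$\Lambda(G*F,\;G*F^{(\rho)})=0.\tag{A.7}$$

Take $F=N(0,\frac12)+t\zeta$, where $\zeta$ has a bounded, compactly supported density whose moments of orders $0$, $1$ and $2$ vanish. The error law is allowed for small $|t|$. The left side of (A.7) is a polynomial in $t$, so (A.7) holds for all $t$.

Such $\zeta$ are dense in $L^1$ among functions with integral zero, because the first two moments can be corrected with arbitrarily little mass placed far away. Thus (A.7) holds for every integrable signed density $F$ of mass one. Smoothing and the bounded continuity of $H$ extend it to every finite signed measure $F$ of mass one. It extends likewise to every finite signed $G$ of mass one, since it is polynomial along lines in $G$ and continuous in total variation.

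**3. Every pair of laws is reached.** Let $P$ and $Q$ be probability measures, each with mass greater than $1/2$ at zero. Both are invertible under convolution, by a Neumann series. Put
$$M=Q*P^{-1},\qquad C_j=M^{(\rho^{-1})}*\cdots*M^{(\rho^{-j})}.$$
These measures are invertible and have mass one. Choose $F=C_{j+1}$ and $G=P*C_j^{-1}$. Then $F^{(\rho)}=M*C_j$, so
$$G*F=P*M^{(\rho^{-j-1})},\qquad G*F^{(\rho)}=Q .$$
Letting $j\to\infty$ in (A.7) gives $\Lambda(P,Q)=0$ by dominated convergence.

Mixing arbitrary probability measures with a point mass at zero, and again using polynomial dependence, extends this to all $P$ and $Q$. Since $H$ is symmetric within each of its two groups of arguments, polarization gives $H=0$. Completeness of the normal location family gives $h_k=0$ almost everywhere. ∎
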